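# The Computational Cost of Undersampling When Relabeling the Minority Class in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Relabeling improves an imbalanced logistic regression by splitting the minority class into pseudo-classes. We ask how many majority observations are needed to find the split. We assume a correctly specified multinomial logistic model with a fixed number $K$ of latent minority classes and slopes of norm at most $R$. The majority distribution on $\mathbb R^p$ is unknown, sub-Gaussian, and contains a Gaussian noise component. With $n$ minority observations the minimax error is of order $\sqrt{p/n}$, and $n$ majority observations suffice to attain it. Efficient computation needs far more. For large $K$ and $R$, and $n\le p^{2-\Omega(1)}$, statistical query algorithms need $p^{\Omega(\min(K,R^2))}$ majority observations in the worst case to beat random guessing, even when the classes are almost separable. A corresponding bound holds for low-degree tests, and a weaker one holds already for $K=2$. Conversely, given $\max(n,p^{O(R^2+\log K)})$ majority observations and a large enough ratio $n/p$, we compute in polynomial time a relabeling on which ordinary multinomial logistic regression attains the minimax rate. The two exponents have the same order when $18R^2\le K\le e^{R^2}$.

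## 1. Introduction

In fraud detection, credit scoring and other rare event problems, a training set contains a small number $n$ of minority observations and a much larger number $N$ of majority observations. The surplus of majority data is usually considered to be of little value. For logistic regression, most of it can be discarded with little loss of precision (King and Zeng 2001; Wang 2020), and such undersampling is a standard way to save computation (see, e.g., Xia and Klusowski 2026).

Owen (2007) showed that, as $N\to\infty$, logistic regression retains only the mean of the minority class, and so ignores any clusters within it. Li, Adams, and Bellotti (2022) responded by relabeling the minority class into $K$ pseudo-classes, fitting a multinomial logistic regression, and summing the pseudo-class probabilities. The obstacle is computational, because there are $K^n$ relabelings. Their EM algorithm performs well in experiments, but its only guarantee is that the likelihood does not decrease. They also noted that the role of the majority data in determining the pseudo-classes is not explained by their theory.

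In this article, we study when a good relabeling can be computed efficiently. The answer depends on the degree of imbalance, and more imbalance helps. We assume that the multinomial model is correct, with fixed $K$ and slopes bounded by $R$, and that the unknown majority distribution is sub-Gaussian with a Gaussian noise component. We prove three results.

1. Undersampling to $N=n$ costs at most a constant factor in minimax error (Theorem 1).
2. Undersampling can make relabeling intractable. For large $K$ and $R$, and $n\le p^{2-\Omega(1)}$, statistical query algorithms and low-degree tests fail unless $N\ge p^{\Omega(\min(K,R^2))}$. For $K=2$, they can fail when $n,N\le p^{3/2-\Omega(1)}$ (Theorem 2).
3. Majority data alone remove this obstacle. When $N\ge\max(n,p^{O(R^2+\log K)})$, a polynomial-time relabeling attains the minimax rate, starting from a bounded number of minority observations per variable (Theorem 3).

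The closest earlier work concerns a known Gaussian majority class, for which the minority class is a Gaussian location mixture. Doss et al. (2023) found the rate $\sqrt{p/n}$ in that case, and He and Cheng (2026) attained it in polynomial time. Theorem 3 attains it when the majority distribution is unknown and may be multimodal with dependent coordinates. Theorem 2 shows that ignorance of this distribution has a price.

It is known that additional labeled or unlabeled data can reduce computation (Daniely, Linial, and Shalev-Shwartz 2013; Azar and Nadler 2024). There is also evidence that clustering with an unknown covariance needs about $p^2$ observations to be efficient (Davis, Díaz, and Wang 2021). Our results quantify how many observations from the *other* class are needed to pass that barrier.

The article is organized as follows. Section 2 describes the model, and Section 3 gives the statistical cost of undersampling. Section 4 gives the computational lower bound, and Section 5 gives the relabeling algorithm. Section 6 discusses the results. All proofs are in Appendix A.

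## 2. Background

We observe independent samples of size $N$ from the majority distribution $F$ and of size $n$ from the minority distribution $G$, both on $\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_q$ for the norm of $L^q(F)$. Let
$$\psi(\beta)=\log \mathbb E_F e^{\beta^TX},\qquad f_\beta(x)=e^{\beta^Tx-\psi(\beta)}.$$

A multinomial logistic model with the majority as base class holds exactly when each other class $k$ has a density $f_{\beta_k}$ with respect to $F$ (Anderson 1972). When the labels of these classes are unobserved, $G$ is a mixture of such densities.

**Definition 1.** Let $K\ge2$, $R\ge1$ and $L\ge2$. The pair $(F,G)$ belongs to $\mathcal M_p(K,R,L)$ if the following conditions hold.

- *Tail condition:* $\mathbb E_F\exp\{(u^TX)^2/L^2\}\le2$ for every unit vector $u$.
- *Noise condition:* $F$ is the law of $Z+\xi/L$, where $\xi\sim \mathcal N(0,I_p)$ is independent of $Z$.
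- *Model condition:* $dG/dF=r=\sum_{k=1}^Kw_kf_{\beta_k}$, where $w_k\ge0$, $\sum_kw_k=1$ and $|\beta_k|\le R$.

The law of $Z$ is otherwise arbitrary. We assume neither separation of the slopes nor a lower bound on the weights, so $K$ need only bound the number of latent classes from above. The values $K,R,L$ are known and fixed. Constants $C,c>0$ depend only on them and on any subscripts, while $C_0,c_0>0$ are absolute. All may change from line to line.

For a score $s$, let $\mathrm{AUC}(s)$ be the probability that a minority observation scores higher than an independent majority observation, with ties counted as one half. For independent $X,X'\sim F$,
$$\mathrm{AUC}(s)=\tfrac12+\tfrac14\,\mathbb E\big[(r(X)-r(X'))\,\mathrm{sign}(s(X)-s(X'))\big].$$
Whenever $r$ and $s$ order a pair differently, $|r(X)-r(X')|\le|r-s|(X)+|r-s|(X')$. Hence
$$0\le \mathrm{AUC}(r)-\mathrm{AUC}(s)\le\|s-r\|_1\le\|s-r\|_2 .\tag{1}$$
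We therefore measure error by $\|s-r\|_2$.

## 3. Multinomial Logistic Regression and Undersampling

We first ignore computation. In that case a balanced sample is as good as an infinitely imbalanced one, up to a constant.

**Theorem 1.** Let $N\ge n\ge p$. There is an estimator $\hat s$, using only $n$ majority observations, such that
$$\mathbb E\|\hat s-r\|_2\le C\sqrt{p/n}$$
for all $(F,G)\in\mathcal M_p(K,R,L)$. No estimator has worst-case risk below $c\sqrt{p/n}$, even if $F$ is known.

The estimator searches over the whole parameter space. The next section indicates that it has no efficient substitute.

## 4. Relabeling With Limited Majority Data

### 4.1. Models of Computation

A *statistical query algorithm* (Kearns 1998) with sample sizes $(n,N)$ adaptively chooses functions $\varphi:\mathbb R^p\to[-1,1]$. For each one it receives either $\mathbb E_G\varphi$ with error at most $n^{-1/2}$, or $\mathbb E_F\varphi$ with error at most $N^{-1/2}$. Any answer within these tolerances is valid. The algorithm finally outputs a score of any form. This model idealizes procedures that use the data through class averages, such as EM, $K$-means and gradient methods.

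A statistic has *order at most $D$* if it is a sum of terms that each involve at most $D$ observations. Every polynomial of degree at most $D$ in the data has this property. We let $\mathbb E_0$ and $\mathrm{sd}_0$ refer to the null model $F=G=\mathcal N(0,2I_p)$, and we require each term to be square integrable under it.

### 4.2. Lower Bound

**Theorem 2.** Fix $a\in(0,1)$ and consider either of the following settings.

(a) $L\ge9$, the integer $d=\lfloor\min(K/2,\,9R^2)\rfloor$ exceeds an absolute constant, $\varepsilon=e^{-c_0d}$, and
$$n\le p^{2(1-a)},\qquad N\le p^{(1-a)d/120}.$$

(b) $K=2$, $\varepsilon>0$ is arbitrary, $R$ and $L$ are large enough in terms of $\varepsilon$, and $n,N\le p^{3(1-a)/2}$.

For all large $p$ there is a random pair $(F,G)\in\mathcal M_p(K,R,L)$, always satisfying $\mathrm{AUC}(r)\ge1-\varepsilon$, such that the following hold as $p\to\infty$.

1. Every statistical query algorithm making at most $\exp(p^{a/2})$ queries can be given valid answers under which its output has AUC at most $1/2+o(1)$, with probability $1-o(1)$.
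2. Uniformly over statistics $T$ of order at most $p^{a/2}$, we have $|\mathbb ET-\mathbb E_0T|\le o(1)\,\mathrm{sd}_0(T)$. Here $\mathbb E$ averages over the pair and the data.

In setting (a), the minority class consists of $2d$ well-separated clusters in a hidden subspace. Their spacing is chosen so that the first three moments look Gaussian. Each cluster also contains a very small share of the majority class, and the rest of the majority class conceals this share from all moments of order up to $d/60$.

## 5. Relabeling With Abundant Majority Data

### 5.1. Main Result

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $(F,G)\in\mathcal M_p(K,R,L)$ and $\varepsilon>0$, and suppose that
$$n\ge C_\varepsilon\, p,\qquad N\ge\max(n,p^\gamma),\qquad \gamma=C_0(L^2R^2+\log K).$$
The algorithm of Section 5.2 uses $O(N^{C})$ operations and relabels $n'=\lfloor n/2\rfloor$ minority observations into at most $K$ pseudo-classes. Fit an unpenalized multinomial logistic regression to these and to $N'=\lfloor N/2\rfloor$ unused majority observations. With probability at least $1-\varepsilon$, the maximum likelihood estimate $(\tilde\alpha_k,\tilde\beta_k)_k$ exists, and
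$$\tilde r(x)=\frac{N'}{n'}\sum_k e^{\tilde\alpha_k+\tilde\beta_k^Tx}\quad\text{satisfies}\quad\|\tilde r-r\|_2\le C_\varepsilon\sqrt{p/n}.$$

The summed pseudo-class probability is increasing in $\tilde r$. By Equation (1), its AUC is within $C_\varepsilon\sqrt{p/n}$ of the best possible. We count operations in real arithmetic, with eigendecompositions and scalar root finding treated as exact.

### 5.2. Relabeling Algorithm

For a signed measure $\mu$ on the ball $\{|\beta|\le R\}$, define
$$r_\mu=\int f_\beta\,d\mu,\qquad M_j(\mu)=\int\beta^{\otimes j}d\mu,\qquad \Delta(\mu)=\sum_{j=0}^{2K-1}|M_j(\mu)|.$$
Then $r=r_\nu$, where $\nu=\sum_kw_k\delta_{\beta_k}$.

Let $S_j(x)=L^j\,\mathbb E[\mathrm{He}_j(\xi)\mid X=x]$, where $\mathrm{He}_j$ is the Hermite tensor of order $j$. Gaussian integration by parts gives
$$\mathbb E_F[\varphi S_j]=\mathbb E_F\nabla^j\varphi,\qquad\text{and hence}\qquad \mathbb E_F[r_\mu S_j]=M_j(\mu).\tag{2}$$
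Minority averages of $S_j$ would thus estimate the moments of $\nu$, as in Janzamin, Sedghi, and Anandkumar (2014). However, $S_j$ is an unknown function of $p$ variables. We replace it by a polynomial learned from the majority data. The resulting bias is proportional to the current error, so iteration removes it.

Fix a small $\delta>0$, and set $\theta=\delta^{-4}$ and $J=\lceil4K\log(1/\delta)\rceil$. For a subspace $V$, let $P$ and $Q$ be the projections onto $V$ and $V^\perp$, and use orthonormal coordinates adapted to this decomposition.

Let $\mathcal P_V$ be the polynomials of degree at most $m'$ in $Px$ and at most $m$ in $Qx$, with $m,m'$ given by Lemma 2. Let $T_j$ be the $L^2(F)$ projection of $S_j$ onto $\mathcal P_V$. By Equation (2), its monomial coefficients solve linear equations involving only moments of $F$. Substituting sample moments defines $\hat T_j$, which we set to zero if the equations are singular. This is a form of score matching (Hyvärinen 2005).

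Let $\Pi_j$ project $j$-tensors onto the coordinates having at most one index in $V^\perp$. Only $Q\hat T_2Q$ and $\Pi_j\hat T_j$ are computed.

One round updates a $K$-atomic probability measure $\hat\nu=\sum_k\hat w_k\delta_{\hat\beta_k}$, using batch sizes $b\le B$. Every batch consists of new observations.

- **Initial step.** Set $\hat r(x)=\sum_k\hat w_ke^{\hat\beta_k^Tx}/\hat E_k$. Here $\hat E_k$ is the mean of $e^{\hat\beta_k^Tx}$ over $B$ majority observations, clipped to the interval in Equation (A1). Let $V$ be the span of the $\hat\beta_k$.

- **Subspace step,** repeated $J$ times. Compute $H=Q\hat T_2Q$ from $B$ majority observations. Apply Lemma 6 to $H$, with $b$ observations from each class, to obtain a matrix $\Omega$. Add to $V$ the eigenvectors of $\Omega$ with eigenvalue at least $1/(4K)$.

- **Moment step.** For $1\le j<2K$, compute $\Pi_j\hat T_j$ from $B$ majority observations. Let $H_j(x)=\Pi_j\hat T_j(x)$ if $|\Pi_j\hat T_j(x)|^2\le\theta\,\mathrm{rank}\,\Pi_j$, and let $H_j(x)=0$ otherwise. With minority observations $x_i$ and majority observations $x_i'$, set
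$$\hat M_j=M_j(\hat\nu)+\frac1b\sum_{i=1}^b\big[H_j(x_i)-\hat r(x_i')H_j(x_i')\big].$$

- **Fitting step.** Contract each $\hat M_j$ with basis vectors of $V$ in all positions but one, and add the resulting vectors to $V$ to form $V'$. The new $\hat\nu$ minimizes $\sum_j|M_j(\cdot)-\hat M_j|$ over $K$-atomic probability measures with weights in $n^{-1}\mathbb Z$ and atoms in an $n^{-1}$-net of the radius-$R$ ball of $V'$.

The use of tensor coordinates with one index outside a preliminary subspace, followed by a finite search, appears for Gaussian mixtures in He and Cheng (2026).

We start from the point mass at zero and run $I=\lceil\frac14\log_2(n/p)\rceil$ rounds. Round $I-i$ uses $b=\lfloor cn2^{-i}\rfloor$ and $B=\lfloor cN2^{-i}\rfloor$, with $c$ small enough that half of each class remains unused at the end.

Finally, we repeat the initial step and delete from $\hat r$ the terms with $\hat w_k<\sqrt{p/n}$. Write $\hat r=\sum_k\hat r_k$ for what remains. We give each of $n'$ unused minority observations $x$ the label $k$ with probability $\pi_k(x)=\hat r_k(x)/\hat r(x)$, independently.

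### 5.3. Identification of the Required Imbalance

Fix $L\ge9$, take $R$ large, and let $18R^2\le K\le e^{R^2}$. Suppose $C_\varepsilon p\le n\le p^{1.9}$. Theorem 3 succeeds with $N=p^{O(R^2)}$, while Theorem 2 applies with $N=p^{\Omega(R^2)}$. For the lower bound models of Section 4.1, the required majority sample size is therefore
$$N=p^{\Theta(R^2)}.$$
Without a computational constraint, $N=n$ suffices.

## 6. Discussion

For ordinary logistic regression, undersampling saves computation at a small statistical cost. With latent minority classes the statistical cost remains small, but the computational saving can turn into a large loss.

The results also bear on the question of Li, Adams, and Bellotti (2022) about the influence of the majority class on the groupings. In the example of Theorem 2(a), the minority clusters are well separated. Yet a statistical query algorithm cannot exploit them, even when it knows many moments of the majority class exactly.

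Several restrictions should be kept in mind. Theorem 2 covers two broad families of algorithms and is not a proof against all polynomial-time algorithms. The algorithm of Theorem 3 has large constants and exponents, and is not proposed as a practical replacement for EM. Its guarantee needs a correct model, bounded slopes and the noise condition, which excludes purely categorical variables. Finally, for $K=2$ or $3$, the values used in the experiments of Li, Adams, and Bellotti (2022), our bounds do not determine the order of the exponent.

## Appendix A. Proofs

The tail condition implies, for unit $u$, $q\ge1$ and $|\beta|\le4R$, that
$$\|u^TX\|_q\le C_0L\sqrt q,\qquad e^{\psi(\beta)}\in\big[e^{-C_0L^2R^2},\,e^{C_0L^2R^2}\big].\tag{A1}$$

We call a tensor-valued function $W$ *$\Lambda$-bounded* if $\|\langle A,W\rangle\|_2\le\Lambda|A|$ for all $A$. This implies $|\mathbb E_F[\varphi W]|\le\Lambda\|\varphi\|_2$. Conditional expectations and orthogonal projections contract $L^2$, so $S_j$, $T_j$ and $S_j-T_j$ are all $\sqrt{j!}\,L^j$-bounded.

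We use two standard facts about empirical processes. First, sets defined by a bounded number of polynomial inequalities, of bounded degree in $O(p)$ parameters, have VC dimension $O(p)$ (Goldberg and Jerrum 1995). Second, suppose a class of functions is formed by boundedly many sums and products from uniformly bounded VC-subgraph classes of dimension $O(p)$. Then the largest deviation of its sample means from their expectations has mean $O(\sqrt{p/n})$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

### A.1. The Statistical Bound

The first lemma is a variant of the moment comparison of Doss et al. (2023).

**Lemma 1.** Let $\mu$ be a signed measure with at most $2K$ atoms in $\{|\beta|\le R\}$. Let $\varphi$ be a smooth map from this ball to a Banach space, whose derivatives of orders $0,\dots,2K-1$ along unit vectors have norm at most $A$. Then $\|\int\varphi\,d\mu\|\le CA\,\Delta(\mu)$. Moreover,
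$$c\,\Delta(\mu)\le\|r_\mu\|_1\le\|r_\mu\|_4\le C\Delta(\mu).\tag{A2}$$

*Proof.* Work in orthonormal coordinates on the span of the atoms, which has dimension at most $2K$. We show by induction that, for $s$ atoms, the bound holds using only derivatives and moments of order below $s$. The case $s=1$ is immediate.

For $s>1$, choose an atom $\beta^*$ and write
$$\varphi(\beta)=\varphi(\beta^*)+\sum_i(\beta-\beta^*)_i\,\varphi_i(\beta),\qquad \varphi_i(\beta)=\int_0^1\partial_i\varphi\big(\beta^*+t(\beta-\beta^*)\big)\,dt.$$
The measure $\mu_i=(\beta-\beta^*)_i\,\mu$ has at most $s-1$ atoms, and $|M_j(\mu_i)|\le|M_{j+1}(\mu)|+R|M_j(\mu)|$. The induction hypothesis applied to each $\int\varphi_i\,d\mu_i$ proves the first claim.

By Equation (A1) and Hölder's inequality, the map $\beta\mapsto f_\beta\in L^4(F)$ satisfies the hypothesis with $A=C$. This gives the upper bound in (A2). Equation (2) gives $\Delta(\mu)\le C\|r_\mu\|_2$, and the lower bound follows from $\|r_\mu\|_2\le\|r_\mu\|_1^{1/3}\|r_\mu\|_4^{2/3}$. ∎

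**Lemma 2.** There is a positive integer $m\le C_0(L^2R^2+\log K)$ with the following property. For every $\delta>0$ there is $m'=m'(K,R,L,\delta)$ such that, for every subspace $V$ and every $\mu$ as in Lemma 1, some $q\in\mathcal P_V$ satisfies
$$\|r_\mu-q\|_2\le\frac1{8KL^2}\int|Q\beta|^2\,d|\mu|+\delta\,\Delta(\mu).$$
If $\mu$ is supported in $V$, then $q$ depends only on $Px$.

*Proof.* Let $\exp_m$ be the Taylor polynomial of degree $m$ of the exponential. Put $y=\beta^TPx$ and $z=\beta^TQx$, and let $q=\int e^{-\psi(\beta)}\exp_{m'}(y)\exp_m(z)\,d\mu$. Then $r_\mu-q$ is the $\mu$-integral of
$$e^{-\psi(\beta)}e^{y}\big(e^{z}-\exp_m(z)\big)+e^{-\psi(\beta)}\big(e^{y}-\exp_{m'}(y)\big)\exp_m(z).$$

By Equation (A1), Hölder's inequality and $R\ge1$, the first term has $L^2$ norm at most
$$e^{C_0L^2R^2}\sum_{j>m}\frac{(C_0L|Q\beta|\sqrt j)^j}{j!}\le e^{C_0L^2R^2}|Q\beta|^2\sum_{j>m}\Big(\frac{C_0LR}{\sqrt j}\Big)^j.$$
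This is at most $|Q\beta|^2/(8KL^2)$ when $m$ is a large absolute multiple of $L^2R^2+\log K$.

For the second term, a derivative of order $l$ of $e^y-\exp_{m'}(y)$ along $u_1,\dots,u_l$ equals $(e^y-\exp_{m'-l}(y))\prod_iu_i^TPx$. By the same series bound, its $L^4$ norm tends to zero as $m'\to\infty$, uniformly in $p$, $F$, $V$ and $\beta$. The other two factors have derivatives bounded in $L^4$. Lemma 1 therefore bounds the integral of this term by $\delta\Delta(\mu)$ for large $m'$. ∎

**Proof of Theorem 1.** Consider the candidates $s=\sum_{k\le K}c_ke^{b_k^Tx}$ with $0\le c_k\le C$ and $|b_k|\le R$. These include $r$. Let $A_s=\{x:\max_k|b_k^Tx|\le t\}$, and let $\Phi$ be the set of signs of polynomials of degree at most $m'$ in $2K$ linear forms. Define
$$\mathcal D(s)=\sup_{\varphi\in\Phi}\big|\mathbb E_G[\varphi1_{A_s}]-\mathbb E_F[s\varphi1_{A_s}]\big|.$$
Let $\hat{\mathcal D}$ be its sample version based on $n$ observations from each class, and let $\hat s$ minimize $\hat{\mathcal D}$ to within $1/n$.

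We have $r-s=r_\mu$ for some $\mu$ with at most $2K$ atoms. Apply Lemma 2 with $V$ their span, and take $\varphi=\mathrm{sign}\,q$. Then
$$\mathcal D(s)\ge\|r_\mu\|_1-2\delta\Delta(\mu)-\|r_\mu\|_2\,F(A_s^c)^{1/2}\ge c\|r-s\|_2.$$
The last step uses Equation (A2), with $\delta$ a small constant and $t$ a large one.

The empirical process bound gives $\mathbb E\sup_s|\hat{\mathcal D}(s)-\mathcal D(s)|\le C\sqrt{p/n}$. Since $\mathcal D(r)=0$, the upper bound follows.

For the lower bound, take $F=\mathcal N(0,I)$ and $G=\mathcal N(\beta,I)$ with $|\beta|\le1$. Bessel's inequality gives $\|\hat s-r\|_2\ge|\mathbb E_F[\hat sX]-\beta|$. The minimax risk for a Gaussian mean in the unit ball is at least $c_0\sqrt{p/n}$ when $n\ge p$. ∎

### A.2. The Computational Lower Bound

We construct low-dimensional pairs that match Gaussian moments and then hide them in a random subspace, following Diakonikolas, Kane, and Stewart (2017). The duality argument in the next lemma is of the kind used by Diakonikolas et al. (2021).

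**Lemma 3.** For large $d$ there is $(F,G)\in\mathcal M_d(2d,\sqrt d/3,9)$ with $\mathrm{AUC}(r)\ge1-e^{-c_0d}$, such that $F$ matches the moments of $\mathcal N(0,2I_d)$ up to order $\lfloor d/60\rfloor$ and $G$ matches them up to order 3.

*Proof.* Let $\gamma_d=\mathcal N(0,I_d)$, $l=\lfloor d/60\rfloor$, $\kappa=e^{-d/16}$ and $t=3\sqrt d/4$. Let $\mu$ be uniform on the $2d$ points $\pm te_k$.

*The majority class.* For the orthonormal Hermite polynomials $h_\alpha$ and $|z|=t$, Mehler's formula gives
$$\sum_{|\alpha|\le l}h_\alpha(z)^2\le16^l\sum_\alpha16^{-|\alpha|}h_\alpha(z)^2=16^l\,(1-16^{-2})^{-d/2}e^{t^2/17}\le16^le^{0.036d}.$$
A polynomial $q$ of degree at most $l$ satisfies $\|q\|_{L^2(\gamma_d)}\le3^l\|q\|_{L^1(\gamma_d)}$, by hypercontractivity. Therefore
$$\kappa\Big|\int q\,d\mu\Big|\le e^{-d/16}\,12^l\,e^{0.018d}\,\|q\|_{L^1(\gamma_d)}\le\|q\|_{L^1(\gamma_d)}.$$

By the Hahn–Banach theorem, there is $h$ with $|h|\le1$ and $\int hq\,d\gamma_d=\kappa\int q\,d\mu$ for all such $q$. By averaging, we may take $h$ invariant under signed permutations of the coordinates. Thus $(1-h)\gamma_d+\kappa\mu$ is a probability measure with the same moments as $\gamma_d$ up to order $l$.

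Let $Z$ have this law, and let $F$ be the law of $Z+\xi$ with $\xi\sim\gamma_d$ independent. The moment claim for $F$ and the noise condition follow. With $W\sim\mathcal N(0,2)$,
$$\mathbb E_Fe^{(u^TX)^2/36}\le2\,\mathbb Ee^{W^2/36}+\kappa e^{t^2/18}\,\mathbb Ee^{W^2/18}\le4.\tag{A3}$$
Jensen's inequality then gives the tail condition with $L=9$.

*The minority class.* For $\lambda\in[\sqrt d/5,\sqrt d/3]$, let $G$ be the uniform mixture of the tilts of $F$ with slopes $\pm\lambda e_k$. By symmetry its odd moments vanish and its covariance is a multiple of $I_d$.

The tilt by $\lambda e_1$ is the law of $Z_\lambda+\lambda e_1+\xi$, where $Z_\lambda$ follows the tilted law of $Z$. Before normalization, this law gives the point $te_1$ mass $\kappa e^{\lambda t}/(2d)$. The other atoms have total mass at most 1, and the continuous part is at most $2e^{\lambda^2/2}\mathcal N(\lambda e_1,I_d)$.

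Throughout the range of $\lambda$ we have $\lambda t-\lambda^2/2-d/16\ge0.06d$. Hence $Z_\lambda=te_1$ except with probability $e^{-c_0d}$, and as $d\to\infty$,
$$\mathbb E_G|X|^2=d+(t+\lambda)^2+o(1).$$
This is below $2d$ at $\lambda=\sqrt d/5$ and above $2d$ at $\lambda=\sqrt d/3$. By continuity, some $\lambda$ gives covariance exactly $2I_d$.

Finally, the event $\max_k|x_k|>0.8\sqrt d$ has probability at least $1-e^{-c_0d}$ under $G$ and at most $e^{-c_0d}$ under $F$. Equation (1) gives the claim about the AUC. ∎

For related moment calculations on intersections of two halfspaces, see Diakonikolas et al. (2025).

**Lemma 4.** For each $\varepsilon>0$ there are $R,L$ and finite Gaussian mixtures $(F,G)\in\mathcal M_2(2,R,L)$, both with mean zero and covariance $2I_2$, such that $\mathrm{AUC}(r)\ge1-\varepsilon$.

*Proof.* Let $\mu_0$ give masses $\frac{49}{51},\frac1{51},\frac1{51}$ to $(\frac17,\frac17),(7,1),(1,7)$. Let $\mu_1$ give masses $\frac1{51},\frac{25}{51},\frac{25}{51}$ to $(-5,-5),(-\frac15,1),(1,-\frac15)$. Under both, $\mathbb Ex_i=\mathbb Ex_1x_2=15/51$ and $\mathbb Ex_i^2=1$.

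Convolve both with the uniform law on a small $3\times3$ grid. Their moments still agree up to order 2, and the support of $\mu_1$ now lies on no conic. Every atom of $\mu_0$ has two positive coordinates, and every atom of $\mu_1$ has a negative one.

Put $s(x)=e^{-\lambda x_1}+e^{-\lambda x_2}$ and $\sigma=\lambda^{-2}$. For a measure $\mu'$ on the support of $\mu_1$, define
$$F=(\mu_0+\mu'/s)*\mathcal N(0,\sigma^2I),\qquad G=e^{-\lambda^2\sigma^2/2}\,s\,F.$$
A unit mass at $z$ in $\mu_0+\mu'/s$ contributes $\sum_ke^{-\lambda z_k}\mathcal N(z-\lambda\sigma^2e_k,\sigma^2I)$ to $G$.

The moments of $G-F$ of orders $0,1,2$ are thus an affine function of $\mu'$. As $\lambda\to\infty$, this function converges to the map giving the moments of $\mu'-\mu_0$. The limit map is surjective and vanishes at $\mu_1$. So for large $\lambda$ there is a zero $\mu'$, which tends to $\mu_1$ and is therefore positive.

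Normalize $F$ and $G$ by their common mass. They converge weakly to $\mu_0$ and $\mu_1$, so the AUC of $-\min(x_1,x_2)$ tends to 1. Fix a large $\lambda$, and standardize the common mean and covariance by an affine map. The resulting pair satisfies Definition 1 for some $R$ and $L$. ∎

**Proof of Theorem 2.** Take the pair from Lemma 3 in setting (a), and from Lemma 4, with $d=2$, in setting (b). Let $U$ be a uniformly random $p\times d$ matrix with orthonormal columns. Place the pair in the range of $U$, and give both classes independent $\mathcal N(0,2)$ coordinates in the orthogonal complement. The AUC is unchanged. The new pair lies in $\mathcal M_p(K,R,L)$, since Equation (A3) still holds in setting (a), and $L$ may be enlarged in setting (b).

For either class, the density with respect to $\mathcal N(0,2I_p)$ has the form $\ell_U(x)=\ell(U^Tx)$. The function $\ell$ is square integrable, because the class is dominated by a finite sum of Gaussian measures with covariance at most $2I$.

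The Hermite expansion of $\ell-1$ has no terms of degree below $j$. In setting (a), $j=4$ for $G$ and $j=\lfloor d/60\rfloor+1$ for $F$. In setting (b), $j=3$ for both. In each case $j\ge3$, and the sample size $M$ of the class satisfies $M\le p^{(1-a)j/2}$.

The rest of the argument follows the moment method of Brennan et al. (2021). Let $U'$ be an independent copy of $U$, and put $\chi=\mathbb E_0[(\ell_U-1)(\ell_{U'}-1)]$. If $A_i$ are the normalized Hermite coefficient tensors of $\ell$, then
$$|\chi|=\Big|\sum_{i\ge j}\big\langle A_i,(U^TU')^{\otimes i}A_i\big\rangle\Big|\le C\,\|U^TU'\|_{\rm op}^{\,j}.$$
Here and below, constants may depend on the fixed low-dimensional pair. Each entry of $U^TU'$ is distributed as a coordinate of a random unit vector, so its $L^k$ norm is at most $C_0\sqrt{k/p}$. Consequently,
$$\mathbb E|M\chi|^k\le(Ck/p^a)^k,\qquad 1\le k\le p^a.\tag{A4}$$

*Claim 1.* For $|\varphi|\le1$ and even $k$, the Cauchy–Schwarz inequality gives
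$$\mathbb E_U\langle\varphi,\ell_U-1\rangle^k=\big\langle\varphi^{\otimes k},\mathbb E_U(\ell_U-1)^{\otimes k}\big\rangle\le(\mathbb E\chi^k)^{1/2}.\tag{A5}$$
Take $k$ to be a small multiple of $p^a$. By Equation (A4) and Markov's inequality, $\mathbb E_0\varphi$ is a valid answer except with probability $e^{-cp^a}$.

Condition on the internal randomness of the algorithm. Answering every query by $\mathbb E_0\varphi$ produces queries and a score $s$ that do not depend on $U$. By a union bound, all these answers are valid with probability $1-o(1)$.

The null AUC of $s$ is $1/2$, and its true AUC is the mean of a bounded function under $G\otimes F$. Applying Equation (A5) to this product with $k=2$ gives
$$\mathbb E_U\big(\mathrm{AUC}(s)-\tfrac12\big)^2\le\big(\mathbb E[(1+\chi_G)(1+\chi_F)-1]^2\big)^{1/2}\to0.$$

*Claim 2.* The likelihood ratio of the whole dataset is
$$\sum_S\mathbb E_U\prod_{i\in S}\big(\ell_U(x_i)-1\big),$$
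where $S$ ranges over subsets of the observations and each factor uses the density of the appropriate class. These terms are orthogonal under the null model. Those with $|S|>p^{a/2}$ are orthogonal to $T$.

By Equation (A4), the remaining nonconstant terms have total squared norm at most
$$\sum_{1\le k\le p^{a/2}}\mathbb E\big(n|\chi_G|+N|\chi_F|\big)^k\le\sum_{k\ge1}(Cp^{-a/2})^k=o(1).$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3. The Relabeling Algorithm

Within a round, write
$$\Delta=\Delta(\nu-\hat\nu),\qquad\zeta=\|\hat r-r_{\hat\nu}\|_4,\qquad\tau=\int|Q\beta|^2d\nu.$$
We have $\|\hat r\|_4\le C$, $\mathbb E\zeta\le CB^{-1/2}$, and $\|r-\hat r\|_4\le C\Delta+\zeta$ by Equation (A2). The subspace $V$ always contains the atoms of $\hat\nu$ and has dimension at most $K+4KJ$. Constants written without a subscript $\delta$ do not depend on $\delta$, $m'$ or $\dim V$.

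**Lemma 5.** Except with probability $C_\delta p^{20m}/B$, the functions $Q\hat T_2Q$ and $\Pi_j\hat T_j$, $1\le j<2K$, are $C$-bounded and satisfy
$$\big|\mathbb E_F[(r-\hat r)Q\hat T_2Q]-QM_2(\nu)Q\big|\le\frac{\tau}{4K}+C(\delta\Delta+\zeta),\tag{A6}$$
$$\big|\mathbb E_F[(r-\hat r)\Pi_j\hat T_j]-\Pi_jM_j(\nu-\hat\nu)\big|\le C(\tau+\delta\Delta+\zeta).\tag{A7}$$

*Proof.* The space $\mathcal P_V$ has at most $C_\delta p^m$ monomials. We first bound the smallest eigenvalue of their Gram matrix $\Sigma$.

Conditioning on $Z$ and expanding in Hermite polynomials of $\xi$ gives $\|\partial_iq\|_2\le L\sqrt{m+m'}\,\|q\|_2$ for $q\in\mathcal P_V$. Now take expectations in Taylor's formula
$$\partial^\alpha q(0)=\sum_{\alpha'}\partial^{\alpha+\alpha'}q(X)\,(-X)^{\alpha'}/\alpha'!.$$
It follows that every coefficient of $q$ is at most $C_\delta p^m\|q\|_2$. The eigenvalues of $\Sigma$ therefore lie between $c_\delta p^{-3m}$ and $C_\delta p^m$.

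Let $T$ collect the at most $C_\delta p^2$ required coordinates of the $T_j$. Its coefficient array is $\Sigma^{-1}g$, where the entries of $g$ are expected derivatives of monomials. Thus $|g|\le C_\delta p^{m/2+1}$.

Every entry of $\Sigma$ and $g$ is estimated with variance at most $C_\delta/B$. By Chebyshev's inequality,
$$|\hat\Sigma-\Sigma|+|\hat g-g|\le c_\delta p^{-7m-1}$$
except with probability $C_\delta p^{16m+4}/B$. On this event, with $c_\delta$ small, the eigenvalue bounds give $\mathbb E_F|\hat T-T|^2\le\delta^2$. This proves the boundedness claim.

Since $S_j-T_j$ is orthogonal to $\mathcal P_V$, Equation (2) and Lemma 2 give
$$\big|\mathbb E_F[(r-r_{\hat\nu})T_j]-M_j(\nu-\hat\nu)\big|\le\sqrt{j!}\,L^j\Big(\frac\tau{8KL^2}+\delta\Delta\Big).$$
Replacing $T$ by $\hat T$ and $r_{\hat\nu}$ by $\hat r$ adds at most $C(\delta\Delta+\zeta)$. ∎

Only second moments of $\hat T_2$ are controlled, so its sample mean need not be accurate in operator norm. The next lemma filters the observations sequentially. It uses the barrier potential of Batson, Spielman, and Srivastava (2012), in the online form of Allen-Zhu, Liao, and Orecchia (2015).

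**Lemma 6.** Let $H$ be a $C$-bounded function with values in the symmetric $p\times p$ matrices, and let $M'=\mathbb E_F[(r-\hat r)H]$. From $b\ge C_\delta p$ observations of each class, one can compute in polynomial time a matrix $\Omega\succeq0$ of trace 1 with
$$\mathbb E\langle\Omega,M'\rangle\ge\lambda_{\max}(M')-C\delta\|r-\hat r\|_4-C_\delta\sqrt{p/b}.$$

*Proof.* For symmetric $W$, define
$$\Psi(W)=\min_{z>\lambda_{\max}(W)}\big\{z+b\,\mathrm{tr}(zI-W)^{-1}\big\}.$$
Then $\Psi(W)\ge\lambda_{\max}(W)$ and $\Psi(0)=2\sqrt{bp}$.

Start from $W_0=0$. At step $t=1,\dots,b$, let $\Gamma=(zI-W_{t-1})^{-1}$ at the minimizing $z$. The first-order condition says that $\Omega_t=b\Gamma^2$ has trace 1, so $\mathrm{tr}\,\Gamma\le\sqrt{p/b}$.

Let $A_t$ be the set of $x$ at which
$$\hat r\le\theta,\qquad \mathrm{tr}(\Gamma H\Gamma H)\le\theta(\mathrm{tr}\,\Gamma)^2,\qquad \mathrm{tr}(\Omega_tH\Gamma H)\le\theta\,\mathrm{tr}\,\Gamma.$$
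Draw $x_t\sim G$ and $x_t'\sim F$, and set
$$Y_t=(1_{A_t}H)(x_t)-(1_{A_t}\hat rH)(x_t'),\qquad W_t=W_{t-1}+Y_t.$$
The output is $\Omega=b^{-1}\sum_t\Omega_t$.

In an eigenbasis of $\Gamma$, every entry of $H$ has second moment at most $C$. Markov's inequality gives $F(A_t^c)\le C/\theta=C\delta^4$. Therefore
$$\big|\mathbb E[Y_t\mid\text{past}]-M'\big|\le C\|(r-\hat r)1_{A_t^c}\|_2\le C\delta\|r-\hat r\|_4.\tag{A8}$$

Both traces in the definition of $A_t$ are squared norms of $H$. With $\theta'=\theta(1+\theta)^2$, the triangle inequality gives
$$\mathrm{tr}(\Gamma Y_t\Gamma Y_t)\le\theta'p/b\le\tfrac14,\qquad \mathrm{tr}(\Omega_tY_t\Gamma Y_t)\le\theta'\sqrt{p/b}.$$
So $\tilde Y=\Gamma^{1/2}Y_t\Gamma^{1/2}$ has operator norm at most $1/2$. The same $z$ is then feasible for $W_t$, and $(I-\tilde Y)^{-1}\preceq I+\tilde Y+2\tilde Y^2$ yields
$$\Psi(W_t)\le\Psi(W_{t-1})+\langle\Omega_t,Y_t\rangle+2\theta'\sqrt{p/b}.$$

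Summing over $t$ gives $u^TW_bu\le\sum_t\langle\Omega_t,Y_t\rangle+C_\delta\sqrt{bp}$, where $u$ is a leading unit eigenvector of $M'$. Take expectations, apply Equation (A8) to both sides, and divide by $b$. ∎

**Lemma 7.** For a suitable constant $\delta$ and $B\ge b\ge Cp$, the output $\hat\nu'$ of one round satisfies
$$\mathbb E\big[\Delta(\nu-\hat\nu')\mid\hat\nu\big]\le\tfrac14\Delta(\nu-\hat\nu)+C\big(\sqrt{p/b}+p^{20m}/B\big).$$

*Proof.* Let $\eta=\delta\Delta+C_\delta(\sqrt{p/b}+p^{20m}/B)$. Both $\tau$ and $\Delta(\nu-\hat\nu')$ are bounded by $C$, so each failure event of Lemma 5 contributes at most $C\eta$ to their expectations.

*Subspace step.* The matrix $M=QM_2(\nu)Q$ is positive semidefinite, with trace $\tau$ and rank at most $K$. Thus $\lambda_{\max}(M)\ge\tau/K$. Lemma 6 and two applications of Equation (A6) give
$$\mathbb E\langle\Omega,M\rangle\ge\frac{\mathbb E\tau}{2K}-C\eta.$$

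Let $P_\Omega$ project onto the selected eigenvectors, of which there are at most $4K$. Then $\Omega\preceq P_\Omega+I/(4K)$. If $Q'$ projects onto the complement of the enlarged subspace, the new value of $\tau$ is
$$\tau'=\mathrm{tr}(Q'M)\le\tau-\mathrm{tr}(P_\Omega M)\le\tau-\langle\Omega,M\rangle+\frac\tau{4K}.$$
Hence $\mathbb E\tau'\le(1-\frac1{4K})\mathbb E\tau+C\eta$. Initially $\tau\le\sqrt K|M|\le\sqrt K\Delta$. After $J$ repetitions, $\mathbb E\tau\le C\eta$.

*Moment step.* Work on the event of Lemma 5. The truncation defining $H_j$ affects a set of $F$-probability at most $C/\theta$. As in Equation (A8), it adds a bias of at most $C\delta\|r-\hat r\|_4$.

Since $\mathrm{rank}\,\Pi_j\le C_\delta p$, the sampling error has mean norm at most $C_\delta\sqrt{p/b}$. Also $\Pi_jM_j(\hat\nu)=M_j(\hat\nu)$ and $|\beta^{\otimes j}-\Pi_j\beta^{\otimes j}|\le C|Q\beta|^2$. Together with Equation (A7), these bounds show that the expectation of $|\hat M_j-M_j(\nu)|$ over this event is at most $C\eta$.

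*Fitting step.* Each $\hat M_j$ lies in $(V')^{\otimes j}$. Projecting the atoms of $\nu$ onto $V'$ therefore does not increase its distance to any $\hat M_j$, and rounding to the grid costs at most $C/n$. It follows that
$$\Delta(\nu-\hat\nu')\le2\sum_j|\hat M_j-M_j(\nu)|+C/n.$$
Thus $\mathbb E\Delta(\nu-\hat\nu')\le C\eta$, with $C$ independent of $\delta$. Choose $\delta$ so that $C\delta\le1/4$. ∎

**Proof of Theorem 3.** Take $\gamma\ge40m$ and write $\epsilon_n=\sqrt{p/n}$. Every batch has $b\ge cn^{3/4}p^{1/4}$, so Lemma 7 applies when $n/p$ is large. Since $N\ge\sqrt n\,p^{20m}$, iteration gives
$$\mathbb E\Delta(\nu-\hat\nu)\le C4^{-I}+C\sum_{i\ge0}4^{-i}\big(2^{i/2}\epsilon_n+2^ip^{20m}/N\big)\le C\epsilon_n.$$
Deleting the light terms changes $\hat r$ by at most $C\epsilon_n$ in $L^2(F)$. The final $\hat r$ therefore satisfies $\mathbb E\|\hat r-r\|_2\le C\epsilon_n$.

Because $\dim V'\le C$, each grid has $O(n^C)$ points. The other steps are linear algebra in dimension $O(p^m)$, which gives the running time.

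It remains to analyze the fitted regression. Condition on $\hat r$, and put $\omega=n'/N'\le1$ and $\tilde x=(1,x^T)^T$. Let $\mathcal L$ be the multinomial log-likelihood divided by $n'$. Let $\hat\vartheta$ be the parameter whose class probabilities are
$$P_0=\frac1{1+\omega\hat r},\qquad P_k=\omega\hat r_kP_0.$$

*Gradient.* Block $k$ of $\nabla\mathcal L(\hat\vartheta)$ is
$$g_k=\frac1{n'}\sum_{\text{minority}}\big(1\{z_i=k\}-P_k(x_i)\big)\tilde x_i-\frac1{n'}\sum_{\text{majority}}P_k(x_i)\tilde x_i,$$
where $z_i$ is the assigned label. Its mean is $\mathbb E_F[\pi_kP_0(r-\hat r)\tilde X]$.

Bounding $\hat r$ below by its heaviest term gives $\|\pi_k\|_4\le C\hat w_k$. The mean of $g_k$ thus has norm at most $C\hat w_k\|r-\hat r\|_2$. Its total variance is at most
$$\frac{\mathbb E_F[r\pi_k|\tilde X|^2]}{n'}+\frac{\mathbb E_F[\hat r_k^2|\tilde X|^2]}{N'}\le C\hat w_k\epsilon_n^2.$$
So $\rho=(\sum_k|g_k|^2/\hat w_k)^{1/2}$ satisfies $\mathbb E\rho\le C\epsilon_n$ unconditionally.

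*Curvature.* For a direction $v=(v_k)$, let $|v|_w^2=\sum_k\hat w_k|v_k|^2$. At any parameter, an observation contributes to $-n'\nabla^2\mathcal L[v,v]$ the amount
$$\sum_kP_k(v_k^T\tilde x)^2-\Big(\sum_kP_kv_k^T\tilde x\Big)^2\ge P_0\sum_kP_k(v_k^T\tilde x)^2.$$

Suppose every block of the parameter is within distance 1 of the corresponding block of $\hat\vartheta$, and denote its slopes by $b_l$. On the set
$$\big\{x:\ \max_l|b_l^Tx|\le C,\ \ |v_k^T\tilde x|\ge c|v_k|\big\}$$
we have $P_0P_k\ge c\,\omega\hat w_k$.

For suitable constants this set has $F$-probability at least $1/2$. The tail condition handles the first inequality, and it handles the second when the slope part of $v_k$ is small relative to $|v_k|$. Otherwise the noise condition bounds the density of $v_k^T\tilde X/|v_k|$.

These sets have VC dimension $O(p)$. Except with probability $C\epsilon_n$, each of them therefore contains at least a quarter of the majority sample. On that event, $-\nabla^2\mathcal L[v,v]\ge c|v|_w^2$ throughout the neighborhood.

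*Conclusion.* All retained weights are at least $\epsilon_n$, so $|v|_w^2\le\epsilon_n$ implies $\max_k|v_k|\le1$. For such $v$,
$$\mathcal L(\hat\vartheta+v)-\mathcal L(\hat\vartheta)\le\rho|v|_w-c|v|_w^2.$$

When $n\ge C_\varepsilon p$, with probability at least $1-\varepsilon$ the curvature bound holds and $\rho\le C_\varepsilon'\epsilon_n<c\sqrt{\epsilon_n}$. By concavity, $\mathcal L$ then has a unique maximizer $\hat\vartheta+v$, and $|v|_w\le\rho/c$. Hence
$$\|\tilde r-\hat r\|_2\le C\sum_k\hat w_k|v_k|\le C|v|_w\le C_\varepsilon\epsilon_n.$$
Applying Markov's inequality to $\|\hat r-r\|_2$ and rescaling $\varepsilon$ completes the proof. ∎
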